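# Sample Complexity of Non-I.I.D.: β-Mixing Is Stratified Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Every problem that is learnable from i.i.d. data is learnable from a stationary β-mixing sequence, but the number of examples required has been known only for special families of problems. We characterize this number, up to logarithmic factors, problem by problem in the general learning setting. Write the target distribution as a mixture whose $j$th component has weight at most $\beta(2^j)$, and sample that component *independently* at $2^{-j}$ times the usual rate. We prove that learning from β-mixing data and learning from such stratified samples are equally hard. No uniform convergence, stability or online learnability is assumed, and no bound depends on the size of the instance or hypothesis space. It follows that, for every problem, sequences that merely repeat examples are nearly least favorable. The proof first solves the problem with advice about the hidden dependence, and then removes the advice by repeated compression.

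**Keywords:** Learning theory, β-mixing sequence, sample complexity, general learning setting, stratified sampling, mutual information

## 1. Introduction

Two questions arise when training examples are dependent: which problems remain learnable, and how many more examples do they need? Gao et al. (2016) studied the first question for stationary β-mixing sequences. They worked in the general learning setting, where learnability need not come from uniform convergence (Shalev-Shwartz et al., 2010), and related learnability to the existence of a stable asymptotic empirical risk minimizer. Their reductions lose polynomial factors, so they do not answer the second question.

The answer cannot be a formula in the i.i.d. sample complexity and the mixing rate. Take $\beta(k)=k^{-r}$ with $r>1$. Section 5.1 gives two problems that can both be learned from $O(\epsilon^{-2})$ i.i.d. examples. Under mixing, about $\epsilon^{-2}$ examples still suffice for the first, while the second needs about $\epsilon^{-2-1/r}$ or more.

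We show that the cost of dependence is determined by how well a problem tolerates *uneven sampling*. Let the target be a mixture $\sum_j b_jP_j$ with known weights $b_j\le\beta(2^j)$ for $j\ge1$. Give the learner $\lfloor nb_j/2^j\rfloor$ independent examples from each $P_j$. For each learning problem we establish

$$\text{learnable from } n \text{ β-mixing examples}\iff\text{learnable from these stratified samples}.$$

The equivalence loses factors polynomial in $\log n$ and in the inverse failure probability. The right side involves only independent data.

The difficult implication goes from right to left. A stratified learner is told which component produced each example. A β-mixing sequence comes with no such labels, and its dependence may be invisible in the data.

### 1.1. Related Work

The independent blocks of Yu (1994) reduce any problem to its i.i.d. version by discarding data. This technique underlies the stability bounds of Mohri and Rostamizadeh (2008), the analysis of Gao et al. (2016), and the nonstationary bounds of Hanneke and Yang (2019), who ask about optimal rates. It is general but can be polynomially wasteful.

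Sharper bounds use additional structure: bracketing entropy (Doukhan et al., 1995; Deb and Mukherjee, 2024), the square loss (Ziemann et al., 2024), or an online learner (Agarwal and Duchi, 2013; Abélès et al., 2025). Chains that stay in one state for a long time are a familiar source of lower bounds (Doukhan et al., 1994; Nagaraj et al., 2020). The closest precursors of our condition are the variance bounds of Doukhan et al. (1995) and Viennet (1997). They say, roughly, that for an empirical mean only a portion of mass $\beta(k)$ has memory $k$. To our knowledge, no such principle was known for arbitrary learning problems. Blanc and Valiant (2024) prove a general equivalence of a different kind, between adaptive and oblivious corruption, with polynomial overhead that also depends on the domain size.

Our proof borrows the coupling of Berbee (1979), a martingale decomposition in the style of Gordin (1969), and multilevel telescoping (Giles, 2008; Dorfman and Levy, 2022). It also uses the chain rule to find a conditioning under which little information remains, as in correlation rounding (Raghavendra and Tan, 2012).

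## 2. Preliminaries

### 2.1. Mixing Sequence

We write $\|\mu\|=\sum_z|\mu(z)|$ and $\mu(g)=\sum_z\mu(z)g(z)$. Inequalities, minima and absolute values of measures are pointwise. Total variation distance is denoted by TV.

**Definition 1** *A profile is a non-increasing function $\beta:\{1,2,\dots\}\to[0,\infty)$. A stationary sequence $(Z_t)$ has profile β if, for every $k\ge1$,*

$$E\,\mathrm{TV}\big(\mathrm{law}((Z_t)_{t\ge k}\mid (Z_t)_{t\le0}),\ \mathrm{law}((Z_t)_{t\ge k})\big)\le\beta(k).$$

*The profiles $\beta_0k^{-r}$ and $\beta_0\exp(-\beta_1k^r)$, with positive parameters, are called algebraic and exponential.*

**Lemma 2** *(a) (Berbee, 1979) For finite-valued $U$ and $X$, there is, on an extended probability space, a variable $X^*$ that has the law of $X$, is independent of $U$, and satisfies $\Pr[X\ne X^*]=E\,\mathrm{TV}(\mathrm{law}(X\mid U),\mathrm{law}(X))$.*

*(b) (Yu, 1994) In a sequence with profile β, the joint law of $q$ blocks at distance at least $k$ from each other is within TV distance $(q-1)\beta(k)$ of the product of their laws.*

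### 2.2. Learning Setting

A problem consists of a countable instance space $\mathcal Z$, a compact metric hypothesis space $\mathcal H$, and a loss $l:\mathcal H\times\mathcal Z\to[0,1]$ that is continuous in $h$. All finite problems qualify. These regularity conditions serve only to reduce to the finite case. Put

$$R_P(h)=E_{z\sim P}[l(h,z)],\qquad \mathrm{ex}_P(h)=R_P(h)-\min_{h'\in\mathcal H}R_P(h').$$

Algorithms may be randomized, and they output elements of $\mathcal H$.

**Definition 3** *A problem is $(n,\epsilon,\delta)$-learnable under β-mixing if some algorithm $\mathscr A$ satisfies $\Pr[\mathrm{ex}_P(\mathscr A(Z_1,\dots,Z_n))>\epsilon]\le\delta$ for every stationary sequence with profile β. Here $P$ is the marginal of the sequence.*

## 3. Sufficient and Necessary Condition at a Given Sample Size

### 3.1. Stratified Sampling

Let $J=\lfloor\log_2n\rfloor+1$. A *β-design* is a probability vector $(b_0,\dots,b_J)$ with $b_j\le\beta(2^j)$ for $j\ge1$. A *stratified sample* from distributions $P_0,\dots,P_J$ consists of

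$$n_j=\lfloor nb_j/2^j\rfloor$$

draws from each $P_j$. All draws are independent and are labeled by $j$. Note that $n_J=0$.

**Definition 4** *A problem is $(n,\epsilon,\delta)$-learnable under β-stratification if, for every β-design, some algorithm has the following property. For all $P_0,\dots,P_J$, its output $h$ on a stratified sample satisfies $\Pr[\mathrm{ex}_P(h)>\epsilon]\le\delta$, where $P=\sum_jb_jP_j$.*

### 3.2. Main Results

Fix $n\ge1$ and $\delta\in(0,1/2)$. Let $L$ be the least integer with $L\ge1000\ln(2nL)$ and $L\ge5/\delta$, and put $\Lambda=L^{14}$. Thus $L=O(\ln n+1/\delta)$. We have not optimized the exponent.

**Theorem 5 (Necessity)** *Suppose $\beta(n)\le1$. If a problem is $(n,\epsilon,\delta)$-learnable under β-mixing, then it is $(\Lambda n,\epsilon,2\delta)$-learnable under $(\beta/\Lambda)$-stratification.*

**Theorem 6 (Sufficiency)** *Suppose $\beta(n)\le1$. If a problem is $(n,\epsilon,\delta)$-learnable under β-stratification, then it is $(\Lambda n,L^2\epsilon,2\delta)$-learnable under $(\beta/\Lambda)$-mixing.*

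For the usual profiles, the same β can be used on both sides.

**Corollary 7** *Let β be algebraic or exponential. Then both theorems hold with $\beta/\Lambda$ replaced by β and $\Lambda n$ replaced by some $n'\le L^Cn$. The constant $C$ depends only on the parameters of β, and not on the problem.*

The proof of Theorem 5 uses only *copying sequences*. These draw independent examples and repeat them according to a random pattern that does not depend on their values. Applying the two theorems in succession therefore gives the following.

**Corollary 8** *Let $\beta(n)\le1$ and $\delta<1/4$. Suppose a problem is $(n,\epsilon,\delta)$-learnable from the copying sequences with profile β. Then it is $(\Lambda'n,\Lambda'\epsilon,4\delta)$-learnable under $(\beta/\Lambda')$-mixing, for some $\Lambda'=L^{O(1)}$.*

## 4. Learning with Advice

This section states the two lemmas behind Theorem 6. We take $\mathcal Z$ and $\mathcal H$ finite; Section 5.3 removes this restriction.

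We first normalize. Rename $\beta/\Lambda$ as β, so that $\beta(n)\le L^{-14}$ and we have a learner for every $\Lambda\beta$-design. Let $j_0$ be the largest $j\ge1$ with $\beta(2^j)>L^{-13}$, or $0$ if there is none. Then $2^{j_0}\le n$. Set $b_j=L^{12}\beta(2^j)$ for $j>j_0$. These weights sum to at most $J/L\le1/2$. Put the remaining weight on $j_0$. The result is a $\Lambda\beta$-design, and we denote its learner by $\mathscr A$.

Now keep only every $2^{j_0}$th example, shift the indices of the strata by $j_0$, and replace $n$ by the real number $n/2^{j_0}$. With $L$ unchanged, we may thus assume

$$1\le n<2^J\le2n,\qquad \beta(2)\le L^{-13},\qquad b_j=L^{12}\beta(2^j)\quad(1\le j\le J).\tag{1}$$

There are finitely many deterministic algorithms for each sample size. By the minimax theorem and compactness of the simplex of their mixtures, it suffices to succeed on average under every finitely supported prior on sequences with profile β. Fix such a prior. Let θ denote the random law of the sequence and $P_\theta$ its marginal, and write $Z_{\le s}=(Z_1,\dots,Z_s)$.

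**Definition 9** *Advice at time $s$ is a random variable $W\in\mathcal H\cup\{\bot\}$ that is conditionally independent of $Z_{>s}$ given $(\theta,Z_{\le s})$. Its cost is the mutual information $\mathbb I(W;Z_{>s}\mid Z_{\le s})$. Its failure probability is $\Pr[W=\bot]$, and its error is $E[\mathrm{ex}_{P_\theta}(W);\,W\ne\bot]$.*

An adviser who knows θ can select a stratified sample from the data and run $\mathscr A$ on it.

**Lemma 10 (Extraction)** *At some time $s\le nL^7$ there is advice with cost at most $nL^3$, failure probability at most $L^{-2}$, and error at most $\epsilon$.*

This advice is far too long to guess. The next lemma lets the adviser shorten it, by sending a simulated stratified sample in its place.

**Lemma 11 (Simulation)** *Let $W$ be advice at time $s$ with cost at most $I$, where $1\le I\le nL^3$. There is a deterministic time $t\in[s,s+2nL^{12}]$ such that, with $O=Z_{\le t}$, the following objects exist:*

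- *an event $\mathcal E$, determined by $(O,W)$, with $\Pr[\mathcal E^c]\le L^{-2}$;*
- *distributions $P_0,\dots,P_J$, determined by $(O,W)$, with $\sum_jb_jP_j=E[P_\theta\mid O,W]$ on $\mathcal E$;*
- *a law $\Pi_O$ on stratified samples, determined by $O$ alone, with*

$$E\Big[\mathrm{KL}\Big(\bigotimes_jP_j^{n_j}\,\Big\|\,\Pi_O\Big);\ \mathcal E\Big]\le I/L^3.$$

Risk is linear in the distribution. So a hypothesis that is nearly optimal for $E[P_\theta\mid O,W]$ is, on average, nearly as good as $W$. After logarithmically many repetitions, the learner can draw the simulated sample without help.

## 5. Detailed Proofs and Examples

For $x,y\ge0$, let $D(x\|y)=x\ln(x/y)-x+y$. For nonnegative measures, $D$ is summed over $z$; on probability measures it equals KL. We use the following standard facts, with $0/0=0$.

**Lemma 12** *We have*

$$\frac{(x-y)^2}{2\max(x,y)}\le D(x\|y)\le\frac{(x-y)^2}{y},\qquad D(\mu+\mu'\|m+m')\le D(\mu\|m)+D(\mu'\|m').$$

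*Moreover, $D(\mu\|m)=x\,\mathrm{KL}(\mu/x\,\|\,m/y)+D(x\|y)$, where $x=\|\mu\|$ and $y=\|m\|$.*

**Lemma 13** *Let $P=\sum_{j=0}^J\mu_j$ be a distribution with $\mu_j\ge0$ and $\|\mu_j\|\le b_j/2$ for $j\ge1$. Define*

$$P_0=\mu_0/\|\mu_0\|,\qquad b_jP_j=\mu_j+(b_j-\|\mu_j\|)P_0\quad(j\ge1),$$

*ignoring strata of weight zero. Then $P=\sum_jb_jP_j$. For any nonnegative measures $m_0,\dots,m_{J-1}$, there is a law Π, depending only on them and on the design, such that*

$$\mathrm{KL}\Big(\bigotimes_jP_j^{n_j}\,\Big\|\,\Pi\Big)\le3n\sum_{j<J}2^{-j}D(\mu_j\|m_j).$$

**Proof:** The first claim follows by summation. For the second, write $D_j=D(\mu_j\|m_j)$, $x_j=\|\mu_j\|$ and $y_j=\min(\|m_j\|,b_j/2)$. Let $P_0'$ be the normalization of $m_0$, let $P_j'$ be the normalization of $m_j+(b_j-y_j)P_0'$, and put $\Pi=\bigotimes_j(P_j')^{n_j}$.

Since $x_0\ge1/2$, we have $\mathrm{KL}(P_0\|P_0')\le2D_0$. For $j\ge1$, Lemma 12 gives

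$$b_j\mathrm{KL}(P_j\|P_j')\le D_j+2b_jD_0+D(b_j-x_j\|b_j-y_j).$$

The last term is at most $2(x_j-y_j)^2/b_j\le2D(x_j\|y_j)\le2D_j$, where we use that $D(x\|y)$ increases in $y$ for $y\ge x$. Multiply by $n/2^j$ and sum. ■

### 5.1. Examples

Both examples take $\beta(k)=k^{-r}$ with $r>1$, and a fixed $\delta<1/4$. Corollary 7 transfers their bounds to β-mixing data, up to logarithmic factors.

**Example 1** *A problem with two hypotheses is learnable under β-stratification with $n=O(\epsilon^{-2})$.*

**Proof:** Estimate the difference of the two risks by the weighted sum of its empirical values in the sampled strata. If $n_j\ge1$, stratum $j$ contributes an expected error of at most $b_j/\sqrt{n_j}$. If $n_j=0$, it contributes at most $b_j$. Both quantities are at most $\sqrt{2^{j+1}b_j/n}$, and these sum to $O(n^{-1/2})$. ■

**Example 2** *For arbitrarily small $\epsilon$, some problem is learnable from $O(\epsilon^{-2})$ i.i.d. examples but needs $n=\Omega(\epsilon^{-2-1/r})$ under β-stratification.*

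**Proof:** Let $\mathcal Z=\{0,\dots,d\}$ and $\epsilon=1/(10d)$. Hypotheses are sets $B\subseteq\{1,\dots,d\}$, with loss $(\mathbf 1[z\notin B]+|B|/d^2)/2$. A wrong decision about $z$ costs $|P(z)-d^{-2}|/2$. With i.i.d. data, include the points whose frequency exceeds $d^{-2}$. By Chebyshev's inequality, the expected excess risk is at most $(n^{-1/2}+d/n)/2$.

For the lower bound, take the largest $j\le J$ with $2^{jr}\le d/2$. Put $b_j=2/d$, and put the remaining weight on $P_0$, the point mass at $0$. Let $P_j$ be the law of $z\sigma_z$, where $z$ is uniform on $\{1,\dots,d\}$ and the $\sigma_z$ are fair bits drawn in advance. If $n_j\le d/2$, at least half of the bits are never inspected. With probability at least $1/2$, the learner then makes at least $d/4$ wrong decisions, and its excess risk is at least $1/(8d)$. Hence $n>2^jd^2/4$. This rules out $j=J$, so $2^j=\Omega(d^{1/r})$. ■

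### 5.2. Proof of Theorem 5

Fix a $(\beta/\Lambda)$-design for size $\Lambda n$, and discard strata of weight zero. At most $L$ strata remain. Order them so that a heaviest one comes last. Let $c_j$ be $b_j$ divided by the total weight of $j$ and the strata after it. Then $c_j\le Lb_j$, and $c_j=1$ for the last stratum.

For each $j$ and each integer $u$, create an item with a uniform priority in $[0,1]$, a flag that is on with probability $c_j$, and an example from $P_j$. All these variables are independent. The *current* item of stratum $j$ at time $t$ is the one of least priority among $t-2^j<u\le t$. Let $Z_t$ be the example of the first stratum whose current item is flagged. This is a stationary copying sequence with marginal $\sum_jb_jP_j$.

The current item changes in one step with probability $2/(2^j+1)$. Hence at most $1+2m/2^j$ items of stratum $j$ are current during $m$ consecutive times, in expectation.

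To bound the $k$th mixing coefficient, resample all items with $u\le0$. The resulting copy of $(Z_t)_{t\ge k}$ is independent of the original past. Resampling affects stratum $j$ only at times $k\le t<2^j$. It changes nothing unless some item that is current at such a time, in one of the two versions, is flagged. The coefficient is therefore at most

$$\sum_{2^j>k}6c_j\le6L^2\beta(k)/\Lambda\le\beta(k).$$

A stratified learner can draw the priorities and flags itself. To generate $Z_1,\dots,Z_n$, it then needs $N_j$ examples from $P_j$, where $EN_j\le Lb_j(1+2n/2^j)$. If $2^j\le n$, Markov's inequality shows that it runs out with probability at most $3L/\Lambda$. If $2^j>n$, then $\Pr[N_j\ge1]\le3L\beta(n)/\Lambda\le3L/\Lambda$. So it can simulate the β-mixing learner except with probability $3L^2/\Lambda\le\delta$. ■

### 5.3. Proof of Theorem 6 and Corollary 7

We continue in the setting of Section 4. Let $W$ be advice with cost at most $I$, where $L\le I\le nL^3$. Apply Lemma 11 and write $P_W=E[P_\theta\mid O,W]$. A *simulated sample* is a draw from $\bigotimes_jP_j^{n_j}$ on $\mathcal E$, and a draw from $\Pi_O$ off $\mathcal E$.

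Suppose a hypothesis $h$ and an event $F$ are generated from $(O,W)$ and fresh randomness. Suppose also that $W\ne\bot$ and $\mathrm{ex}_{P_W}(h)\le\epsilon$ on $F$. Then linearity gives

$$E[R_{P_\theta}(h)-R_{P_\theta}(W);F]=E[R_{P_W}(h)-R_{P_W}(W);F]\le\epsilon.\tag{2}$$

**Shortening the advice.** Run $\mathscr A$ on $L$ independent simulated samples. If $\mathcal E$ holds, $W\ne\bot$, and some output $h$ has $\mathrm{ex}_{P_W}(h)\le\epsilon$, let $W'$ be the first such output. Otherwise let $W'=\bot$.

Then $W'$ is advice at time $t$. Its failure probability exceeds that of $W$ by at most $L^{-2}+2^{-L}$. By (2), its error exceeds that of $W$ by at most $\epsilon$. Given $O$, the $L$ samples carry information at most $L\cdot I/L^3$ about $W$, and the choice among the outputs takes $L+1$ values. By data processing,

$$\mathbb I(W';Z_{>t}\mid O)\le\mathbb I(W';W\mid O)\le I/L^2+\ln(L+1)\le I/2.$$

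Start from Lemma 10 and repeat this step at most $\lceil\log_2(nL^2)\rceil\le L-2$ times. We obtain advice with cost at most $L$, failure probability at most $2/L$, and error at most $(L-1)\epsilon$.

**Removing the advice.** Apply Lemma 11 once more with $I=L$, and let $h$ be the output of $\mathscr A$ on one simulated sample. The event

$$F=\mathcal E\cap\{W\ne\bot\}\cap\{\mathrm{ex}_{P_W}(h)\le\epsilon\}$$

has probability at least $1-\delta-3/L$. By (2), $E[\mathrm{ex}_{P_\theta}(h);F]\le L\epsilon$. Hence $\Pr[\mathrm{ex}_{P_\theta}(h)>L^2\epsilon]\le\delta+4/L$.

Our learner runs $\mathscr A$ on a draw from $\Pi_O$ instead, which requires no advice. By Pinsker's inequality, this changes the failure probability by at most $\sqrt{L^{-2}/2}\le1/L$. The learner therefore fails with probability at most $2\delta$. It reads at most $nL^7+2nL^{13}\le\Lambda n$ examples. This proves the finite case.

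**Countable instance spaces.** Let finite sets $\mathcal Z_m$ increase to $\mathcal Z$. Choose a finite $\mathcal H_m\subseteq\mathcal H$ whose losses approximate those of every hypothesis within $1/m$ on $\mathcal Z_m$. By rounding, this finite problem satisfies the assumption with accuracy $\epsilon+1/m$. Let $\mathscr A_m$ be its mixing learner, applied after sending all points outside $\mathcal Z_m$ to one fixed point of $\mathcal Z_m$.

This map preserves the profile and changes any given marginal by $o(1)$ in TV. So for each sequence law and each $\gamma>0$,

$$\limsup_m\Pr[\mathrm{ex}_P(\mathscr A_m(S))>L^2\epsilon+\gamma]\le2\delta.$$

By compactness and diagonalization, the output laws converge weakly along a subsequence, for each of the countably many samples $S$. Since $\mathrm{ex}_P$ is continuous, the portmanteau theorem and Fatou's lemma give the same bound for the limit algorithm. Let $\gamma\to0$. ■

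**Proof of Corollary 7:** For $c\ge1$, both families of profiles admit an integer $M=O(c^{1/r})$ with $\beta(Mk)\le\beta(k)/c$ for all $k$. Keeping every $M$th example then divides the profile by $c$. For sufficiency, take $c=\Lambda$.

For necessity, let $c$ be the value of Λ at sample size $Mn$. Since $c=O((L+\ln M)^{14})$, some $M\le L^{O(1)}$ works. The problem is then $(Mn,\epsilon,\delta)$-learnable under $c\beta$-mixing, and $c\beta(Mn)\le1$. Apply Theorem 5. ■

### 5.4. Proof of Lemma 10

Fix θ and write $P=P_\theta$. Let $M_k$ be the conditional law of $Z_k$ given $(Z_t)_{t\le0}$. Assign each $z$ to the least level $j<J$ with

$$E\min(M_{2^{j+1}}(z),P(z))\ge P(z)/2,\tag{3}$$

or to level $J$ if there is none. Let $\mu_j$ be the restriction of $P$ to level $j$. For $j\ge1$, inequality (3) fails at level $j-1$. Therefore

$$\|\mu_j\|\le2E\|(P-M_{2^j})_+\|\le2\beta(2^j)\le b_j/2.$$

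Define the $P_j$ by Lemma 13.

Put $T=2^JL^5$. For each $j<J$, reserve $L$ blocks of $T$ examples, with one unused example after each block. This takes $s\le nL^7$ examples. By Lemma 2 and (1), we may treat the blocks as independent at a TV cost of $L^{-11}$.

Fix $j<J$ and put $d=2^{j+1}$. The adviser performs $T/d$ trials. In trial $i$, consider for each of the $L$ blocks the law of its $(id)$th example given its first $(i-1)d$ examples. Let $A$ be the average of these $L$ laws. The adviser picks a block uniformly, reads its $(id)$th example $z$, and accepts it with probability $\min(1,\mu_j(z)/(4A(z)))$. Given the past, the accepted point has sub-probability law $\min(A,\mu_j/4)$.

By Jensen's inequality, (3) remains true when only part of the past is given. Hoeffding's inequality over the $L$ blocks then yields $\Pr[A(z)<\mu_j(z)/4]\le e^{-L/8}$ for each $z$. Thus the trials are within TV distance $Te^{-L/8}$ of independent trials with sub-probability law $\mu_j/4$.

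One stratified sample can be assembled from independent draws from the normalized $\mu_j$ with $j<J$. It needs at most $n$ draws at level $0$, and on average at most $n\|\mu_j\|/2^j$ draws at level $j\ge1$. A draw takes $4/\|\mu_j\|$ trials on average. Hence $L$ samples need at most $8Ln/2^j$ trials at level $j$ in expectation. The trials run out with probability at most $16Ln/T\le16L^{-4}$.

Run $\mathscr A$ on these $L$ samples. Let $W$ be the first output with excess risk at most $\epsilon$. Set $W=\bot$ if there is none or if the trials run out. Then

$$\Pr[W=\bot]\le L^{-11}+J(Te^{-L/8}+16L^{-4})+2^{-L}\le L^{-2}.$$

Given the data, $W$ is determined by at most $Ln$ positions, one of $L+1$ choices, and the independent randomness of $\mathscr A$. Its cost is therefore at most $Ln\ln(s+1)+\ln(L+1)\le nL^3$. ■

### 5.5. Proof of Lemma 11

Put $\rho=I/(nL^{12})$, so that $1/(nL^{12})\le\rho\le L^{-9}$. Let $k$ be the least of $2,4,8,\dots$ with $\beta(k)\le\rho k$, and put $\xi=\rho k$. By minimality,

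$$\xi<2\beta(k/2)\quad\text{if }k\ge4.\tag{4}$$

With (1), this gives $\xi\le2L^{-9}$ and $k\le2nL^3$ in all cases. In this proof, $h$ denotes the integer with $2^h=2k$, and $K=\max(J,h)$. The choice of $L$ ensures $K+3\le L/100$.

We will decompose $P_W=E[P_\theta\mid O,W]$ as in Lemma 13. Steps 1 to 4 treat most of its mass, and Step 5 treats the rest.

**Step 1: Choosing the time.** Let $N\le2nL^{12}$ be the least multiple of $k$ that is at least $nL^{12}$. Split the times $s,\dots,s+N-1$ into consecutive groups of $k$. For the group starting at $u$, let $X=(Z_{u+2k},\dots,Z_{u+5k})$.

Apply Lemma 2(a) conditionally on θ. It gives a copy $X^*$ of $X$ that is independent of $(W,Z_{\le u+k})$ given θ. By Definition 9, $\Pr[X\ne X^*]\le\beta(k)\le\xi$. Let χ be the indicator of the event that $X=X^*$ and

$$\frac12\le\frac{p(W\mid Z_{\le v})}{p(W\mid Z_{\le u})}\le2\qquad\text{for all }u\le v\le u+5k,\tag{5}$$

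where $p$ denotes the conditional mass function of $W$.

Fix $Z_{\le u}$ and a value $w$. The ratio in (5) is then the likelihood ratio martingale for conditioning on $W=w$. For $y\notin[1/2,2]$ we have $y\le6D(y\|1)$. Stop the martingale at its first exit and use the convexity of $D(\cdot\|1)$. This shows that (5) fails with probability at most $6\,\mathbb I(W;Z_{u+1},\dots,Z_{u+5k}\mid Z_{\le u})$.

The chain rule gives

$$\sum_{v\ge s}\mathbb I(W;Z_{v+1}\mid Z_{\le v})\le I.\tag{6}$$

Hence, on average over the groups, $\Pr[\chi=0]\le\xi+30kI/N\le31\xi$. By concavity, the average entropy of χ is at most $31\xi\ln(e/(31\xi))\le L\xi$.

For a time $t$, use the indicator χ of its group and define

$$\begin{aligned}I_m(t)&=\mathbb I(W,\chi;Z_{t+1},\dots,Z_{t+m}\mid Z_{\le t})\\&=\sum_{v=t}^{t+m-1}\big[\mathbb I(W;Z_{v+1}\mid Z_{\le v})+\mathbb I(\chi;Z_{v+1}\mid W,Z_{\le v})\big].\end{aligned}$$

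Summed over the $k$ times of a group, the terms involving χ total at most $m$ times its entropy. With (6), the average of $I_m(t)$ over all $t$ is at most $m(I/N+L\xi/k)\le2L\rho m$.

Consider $\Pr[\chi=0]$ and the $I_m(t)$ for $m=1,2,4,\dots,2^{K+1}$. Divide each of these $K+3$ quantities by the bound on its average, and choose $t$ to minimize the sum. Then

$$\Pr[\chi=0]\le L\xi,\qquad I_m(t)\le L^2\rho m\quad(m=1,2,4,\dots,2^{K+1}).\tag{7}$$

**Step 2: Bounded likelihood ratios.** Put

$$a=L^4\xi\le1/2,\qquad \pi=\Pr[\chi=1\mid O,W],\qquad \mathcal E_1=\{\pi\ge1-a\}.$$

By Markov's inequality, $\Pr[\mathcal E_1^c]\le L^{-3}$. Fix a pair $(o,w)\in\mathcal E_1$. We write $E_o$ for expectation given only $O=o$, and $E$ for the further average over $(O,W)$.

For $0\le i\le h$, let $X_i=(Z_{t+1},\dots,Z_{t+2^{i+1}})$. Let $1+\phi_i$ be the density of $\mathrm{law}(X_i\mid o,w,\chi=1)$ with respect to $\mathrm{law}(X_i\mid o)$. By Bayes' rule,

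$$1+\phi_i=\frac{\Pr[W=w,\chi=1\mid o,X_i]}{\pi\,p(w\mid o)}.$$

If the numerator is positive, (5) forces $p(w\mid o,X_i)\le4p(w\mid o)$. Thus $0\le1+\phi_i\le8$. By Lemma 12, $E_o\phi_i^2$ is at most $16$ times the KL divergence of the two laws. Since $\pi\ge1/2$, (7) gives

$$E[E_o\phi_i^2;\mathcal E_1]\le32I_{2^{i+1}}(t)\le64L^2\rho\,2^i.\tag{8}$$

Let $\hat P_i$ be the empirical measure of the $Z_v$ in the window $t+2^i\le v<t+2^{i+1}$. The top window, $i=h$, lies inside $X$. Its counterpart in $X^*$ has mean empirical measure $P_\theta$ given $(\theta,O,W)$, and the two windows coincide when $\chi=1$. Therefore

$$P_W\ge(1-a)\,E[\hat P_h\mid O,W,\chi=1]\quad\text{on }\mathcal E_1.\tag{9}$$

**Step 3: Telescoping over the windows.** Put $Q=E_oP_\theta$ and $Q_i=E_o\hat P_i$. Mixing gives $E\|Q_i-Q\|\le2\beta(2^i)$. Define the increasing sets

$$S_i=\{z:Q(z)\le2Q_h(z),\text{ and }Q_{i'}(z)\le2Q_h(z)\text{ for all }i\le i'\le h\},$$

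and let $S_{-1}=\emptyset$. Since $Q_h(S_i^c)\le\|Q-Q_h\|+\sum_{i'\ge i}\|Q_{i'}-Q_h\|$, we have

$$EQ_h(S_i^c)\le L\beta(2^i).\tag{10}$$

Let $Y_i=\mathbf 1_{S_i}\hat P_i$, $Y_{-1}=0$ and $Q^\circ=\mathbf 1_{S_h}Q_h$. The difference $Y_i-Y_{i-1}$ is a function of $X_i$. Hence

$$G:=E[Y_h\mid o,w,\chi=1]=Q^\circ+\sum_{i=0}^hE_o[\phi_i(Y_i-Y_{i-1})].\tag{11}$$

Note also that $G\le8Q^\circ$. The unknown marginal $P_\theta$ cancels from each difference, so we may write

$$Y_i-Y_{i-1}=\mathbf 1_{S_i\setminus S_{i-1}}\hat P_i+\mathbf 1_{S_{i-1}}(\hat P_i-P_\theta)-\mathbf 1_{S_{i-1}}(\hat P_{i-1}-P_\theta).\tag{12}$$

We split (12) into pieces. Each piece $Y$ receives a level $j\in\{0,\dots,h\}$ and a measure ν that depends only on $o$, such that for all functions $g$,

$$E_o|Y|\le\nu\le4Q^\circ,\qquad E_o[Y(g)^2]\le16\cdot2^{j-i}\nu(g^2).\tag{13}$$

The first term of (12) is one piece. Its level is $j=\max(i-1,0)$, and $\nu=\mathbf 1_{S_i\setminus S_{i-1}}Q_i$. Jensen's inequality gives (13). If $j\ge1$, then (10) gives $E\|\nu\|\le2L\beta(2^j)$.

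For the other two terms, fix $i'\in\{i,i-1\}$ and a time $v$ in window $i'$. Let $M_v^{-1}$ be the point mass at $Z_v$, and put

$$M_v^j=\mathrm{law}(Z_v\mid\theta,Z_{\le v-2^j})\quad(0\le j\le i'),\qquad M_v^{i'+1}=P_\theta.$$

With $B_v^j=M_v^j-M_v^{j+1}$, we have

$$\hat P_{i'}-P_\theta=\sum_{j=-1}^{i'}2^{-i'}\sum_vB_v^j.$$

The $j$th summand, restricted to $S_{i-1}$ and given its sign in (12), is a piece of level $\max(j,0)$. We take $\nu=\mathbf 1_{S_{i-1}}2^{-i'}\sum_vE_o|B_v^j|$. This is at most $2Q_{i'}$ or $Q_{i'}+Q$, and so at most $4Q^\circ$.

For $j<i'$, the measure $B_v^j$ has mean zero given $(\theta,Z_{\le v-2^{j+1}})$, and this conditioning includes $O$. So $B_v^j(g)$ and $B_{v'}^j(g)$ are orthogonal under $E_o$ whenever $|v-v'|\ge2^{j+1}$. For $j=i'$, the window contains no two times that far apart. Also $B_v^j(g)^2\le2|B_v^j|(g^2)$. The second moment of the piece is therefore at most $8\cdot2^{j-i'}\nu(g^2)$, which proves (13). For $j\ge1$, mixing gives $E\|\nu\|\le4\beta(2^j)$.

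Each piece contributes $\Delta=E_o[\phi_iY]$ to (11), and $|\Delta|\le7\nu$. Cauchy–Schwarz with $g=\Delta/\nu$ gives

$$\sum_z\Delta(z)^2/\nu(z)\le16\cdot2^{j-i}E_o\phi_i^2.$$

Let $\Delta_j$ and $\nu_j$ be the sums of Δ and ν over the pieces of level $j$. There are at most $5(h+1)$ pieces of each level, and at most $2(h+2)^2$ in total. Hence $G=Q^\circ+\sum_j\Delta_j$, and

$$|\Delta_j|\le7\nu_j,\qquad \nu_j\le LQ^\circ,\qquad E\|\nu_j\|\le L^2\beta(2^j)\ \text{ for }j\ge1.\tag{14}$$

Define $\Gamma(z)=\sum_j2^{-j}\Delta_j(z)^2/\nu_j(z)$. The function $x^2/y$ is subadditive, so (8) gives

$$E[\|\Gamma\|;\mathcal E_1]\le2048(h+2)^2L^2\rho\le L^4\rho.\tag{15}$$

**Step 4: Nonnegative components.** We work at a fixed $z$. Let $j_z$ be the largest $j\ge1$ with $\nu_j>Q^\circ/L$, or $0$ if there is none. Define

$$q_j=7\nu_j\ \ (j>j_z),\qquad q_{j_z}=Q^\circ-\sum_{j>j_z}q_j,\qquad q_j=0\ \ (j<j_z).$$

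The $q_j$ depend only on $o$. They satisfy $q_{j_z}\ge Q^\circ/2$, and $q_j\le L\nu_j$ for $j\ge1$.

Put $\Delta_*=\sum_{j\le j_z}\Delta_j$. By Cauchy–Schwarz and (14),

$$\Delta_*^2\le2L\,2^{j_z}Q^\circ\,\Gamma.\tag{16}$$

We define $p_0,\dots,p_h$ in two cases.

- If $|\Delta_*|\le q_{j_z}$, set $p_j=q_j+\Delta_j$ for $j>j_z$, set $p_{j_z}=q_{j_z}+\Delta_*$, and set $p_j=0$ for $j<j_z$. Then $\sum_jp_j=G$.
- Otherwise set every $p_j=0$. In this case (16) gives $Q^\circ\le8L\,2^{j_z}\Gamma$.

In both cases $0\le p_j\le2q_j$. Using (16), $G\le8Q^\circ$ and $2^{j_z}\le2k$, we also get in both cases

$$\sum_j2^{-j}\frac{(p_j-q_j)^2}{q_j}\le8L\Gamma,\qquad 0\le G-\sum_jp_j\le128Lk\,\Gamma.\tag{17}$$

By (14), $E[\|p_j\|;\mathcal E_1]\le2L^3\beta(2^j)$ for $j\ge1$.

**Step 5: The remainder.** By (9) and (17), the measure $V=P_W-(1-a)\sum_jp_j$ is nonnegative on $\mathcal E_1$. We have $1-\|G\|\le8Q_h(S_h^c)$. So (10), (15) and (17) give

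$$E[\|V\|;\mathcal E_1]\le L^4\xi+8L\xi+128L^5\xi\le x,\qquad\text{where }x:=L^6\xi<1.$$

For $h-2\le j<K$, let $F_j$ be the law of $Z_{t+2^{j+1}}$ given $(O,W)$, and let $\bar F_j$ be its law given $O$. Starting from $j=h-2$, define

$$V_j=\min\Big(V-\sum_{h-2\le i<j}V_i,\ F_j\Big),$$

and let $V_K$ be what is left at the end.

For $j>h-2$ we have $V_j\le(P_W-F_{j-1})_+$. By mixing, Definition 9 and convexity, the right side has expected mass at most $\beta(2^j)$. For $j=h-2\ge1$, inequality (4) gives $x\le2L^6\beta(2^j)$. Thus

$$E[\|V_j\|;\mathcal E_1]\le2L^6\beta(2^j)\qquad(j\ge1).$$

Now let $j<K$, so that $V_j\le F_j$. Where $F_j>e^2\bar F_j$, we have $F_j\ln(F_j/\bar F_j)\le2D(F_j\|\bar F_j)$ pointwise. Elsewhere $\ln(F_j/\bar F_j)\le2$. Consequently

$$D(V_j\|x\bar F_j)\le\|V_j\|(\ln(1/x)+2)+x+2\,\mathrm{KL}(F_j\|\bar F_j).$$

By (7), $E\,\mathrm{KL}(F_j\|\bar F_j)\le2L^2\rho\,2^j$. Also $\ln(1/x)+3\le L$ and $2^{h-2}=k/2$. Therefore

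$$\sum_{j=h-2}^{K-1}2^{-j}E[D(V_j\|x\bar F_j);\mathcal E_1]\le4Lx/k+4KL^2\rho\le5L^7\rho.\tag{18}$$

**Step 6: Assembling the strata.** Reading undefined terms as zero, put

$$\mu_j=(1-a)p_j+V_j,\qquad m_j=(1-a)q_j+x\bar F_j,$$

and merge all $\mu_j$ with $j\ge J$ into $\mu_J$. On $\mathcal E_1$ we have $P_W=\sum_{j=0}^J\mu_j$. The $m_j$ depend only on $O$.

Steps 4 and 5 give $E[\|\mu_j\|;\mathcal E_1]\le L^8\beta(2^j)$ for $1\le j\le J$. Let $\mathcal E$ be the part of $\mathcal E_1$ on which $\|\mu_j\|\le b_j/2$ for all $j\ge1$. By (1) and Markov's inequality,

$$\Pr[\mathcal E^c]\le L^{-3}+2JL^{-4}\le L^{-2}.$$

Lemma 12, together with (15), (17) and (18), gives

$$\sum_{j<J}2^{-j}E[D(\mu_j\|m_j);\mathcal E]\le8L^5\rho+5L^7\rho\le L^8\rho.$$

Lemma 13 now supplies the distributions $P_j$ and the law $\Pi_O$. Their expected divergence on $\mathcal E$ is at most $3nL^8\rho\le I/L^3$. ■

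## 6. Conclusion

For each learning problem, the sample complexity under β-mixing agrees, up to logarithmic factors at fixed confidence, with the sample complexity under independent stratified sampling. Upper and lower bounds for mixing data can therefore be proved entirely with independent examples.

Several questions remain open. Our learner is obtained from the minimax theorem, uses the profile β, and need not be efficient. The powers of the logarithm are large, and the dependence on $1/\delta$ is polynomial. Finally, inequality (2) uses that the learner competes with its whole output space. Improper agnostic learning against a smaller comparison class is therefore not covered.
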